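\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}^{(l)}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Span}{\operatorname{span}}

\title{Completeness of Equivariant GNNs from the Largest Point of an Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivariant Graph Neural Network (GNN) is complete if it can approximate every equivariant function of a geometric graph. Cen et al.\ showed that two components suffice for completeness, a canonical form and a full-rank steerable basis set. They constructed these using four-point positioning, injective set encoders and a node-coloring theorem. We give a short proof that uses none of these tools. The canonical form is the lexicographically largest point of the graph's orbit, so its invariance and completeness are immediate. The basis set is the average representation matrix of the motions that carry this point back to the graph, and one identity gives both full rank and universal approximation. The proof covers every degree and both parities, on symmetric, coplanar and collinear graphs as well as asymmetric ones. For $N$ distinct nodes, a direct search computes both components in time $\mathcal{O}(N^4)$, compared with the earlier $\mathcal{O}(N^6)$. An optional pruning step gives $\mathcal{O}(N^3)$.
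\end{abstract}

\section{Introduction}

Molecules and particle systems are naturally described by \emph{geometric graphs}, whose nodes carry positions in 3D space. A prediction about such a system should move with the system and ignore the numbering of its nodes. Equivariant GNNs satisfy these constraints by design, and the basic theoretical question is whether they can approximate every function that does so. This property is called \emph{completeness}.

The first guarantees were obtained with tensor products of high degree~\cite{dym2021}. Cen et al.~\cite{cen2025} gave a different route: expand the target in finitely many steerable features, with invariant weights that depend on the input. Their main result has three parts.
\begin{enumerate}
\item[a)] The expansion is complete if the weights are functions of a canonical form and the features form a full-rank basis set.
\item[b)] A canonical form can be computed in time $\mathcal{O}(N^6)$, or in time $\mathcal{O}(N^2)$ given four equivariant non-coplanar reference points.
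\item[c)] On asymmetric graphs, a full-rank basis set exists in every degree.
\end{enumerate}
Part a) is elementary linear algebra. The work lies in b) and c), where the canonical form is used to prove a coloring theorem and the coloring is used to build the basis set. Symmetric graphs are left as an open problem, apart from an appeal to tensor-product models.

In this paper, we obtain both components from one maximization. Let $\Gamma(\G)$ be the lexicographically largest copy of $\G$ under rotations, reflections and renumberings. Let $V(\G)$ be the average of the representation matrices $\rho(R)$ over the motions $R$ that carry $\Gamma(\G)$ to $\G$. Every steerable function $\phi$ satisfies $\phi(\G)=\rho(R)\phi(\Gamma(\G))$ for each such $R$, and therefore
\begin{equation}\label{eq:key}
\phi(\G)=V(\G)\,\phi(\Gamma(\G)).
\end{equation}
This is the required expansion, and its weight function is the target itself. To compute it, we observe that the largest copy has one node on the first axis and, unless the graph is collinear, another in a fixed half-plane. Only $\mathcal{O}(N^2)$ motions need to be tried.

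The simplification comes from defining $\Gamma$ before giving an algorithm for it. No step of the algorithm has to be proved invariant or injective. It is enough that the search stays in the orbit and meets the maximum. We recover a)--c), remove the asymmetry hypothesis, and improve the general running time.

\section{Related Work}

\textbf{Equivariant GNNs.}
Models such as EGNN~\cite{satorras2021} and HEGNN~\cite{cen2024} multiply steerable features by learned scalars, whereas TFN~\cite{thomas2018} couples features by Clebsch--Gordan (CG) tensor products. Expansions with invariant coefficients were studied for vectors by Villar et al.~\cite{villar2021} and for spherical tensors by Domina et al.~\cite{domina2025}. We follow the formulation of Cen et al.~\cite{cen2025}.

\textbf{Completeness of Equivariant GNNs.}
Polynomial features give continuous complete models~\cite{dym2021,maennel2024}. Yarotsky~\cite{yarotsky2022} and Liu and Kileel~\cite{liu2026} obtain finite expansions from Hilbert's finiteness theorem, which does not by itself give a running time polynomial in $N$. Dym et al.~\cite{dym2026} prove that a message-passing architecture separates all point clouds, using Leech's classification of balanced configurations and a computer check. These works provide continuity or a prescribed architecture, which a)--c) do not require and our construction does not provide.

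\textbf{Canonicalization and Frames.}
The ingredients of our proof have precedents. Lexicographically extreme representatives are classical in graph canonization~\cite{babai1983}; see also~\cite{bedratyuk2026}. Aligning input points with coordinate axes is standard in congruence testing~\cite{alt1988}, and frames built from pairs of nodes appear in~\cite{pozdnyakov2023,dym2024}. Universality through a canonical pose is the idea behind~\cite{puny2022,kaba2023}.

Two works are closest to ours. The set of motions over which we average is the \emph{minimal frame} of Lin et al.~\cite{lin2024}, and \eqref{eq:key} is their frame average applied to a function that is already equivariant. LexiCan~\cite{sanchez2026} canonicalizes labeled point clouds without edges in time $\mathcal{O}(N^2\log N)$. It takes a farthest point as an axis, canonicalizes the planar projection by circular words, and compares the results lexicographically. Our contribution is to note that the plain maximum over the whole orbit is already computable in polynomial time, edges included, and that its frame average is the full-rank basis set sought in~\cite{cen2025}.

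\section{Method}

We fix notation in Section~\ref{sec:prelim} and state the dynamic expansion in Section~\ref{sec:dynamic}. Section~\ref{sec:reach} constructs its two components, and Section~\ref{sec:impl} assembles them into a complete model. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Geometric graph.}
A graph on $N$ nodes has positions $x_i\in\R^3$, node features $h_i$, and vectors $a_{ij}$ holding the adjacency entries and edge features. As in~\cite{cen2025}, translations are removed by requiring $\sum_i x_i=0$. We write the graph as a single vector, positions first:
\[
\G=(x_1,\dots,x_N,\;h_1,\dots,h_N,\;a_{11},a_{12},\dots,a_{NN})\in\R^D .
\]
An element $(R,\sigma)\in\mathrm{O}(3)\times\mathrm{S}_N$ applies $R$ to the positions and renumbers the nodes by $\sigma$. This action preserves the Euclidean norm $\|\G\|$. Two graphs are \emph{geometrically isomorphic}, written $\G\cong\G'$, if they lie in the same orbit. A graph is \emph{asymmetric} if $(R,\sigma)\G=\G$ implies $R=I$.

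\textbf{Steerable features.}
Fix a degree $l$ and a parity $p=\pm1$. Let $\rho:\mathrm{O}(3)\to\mathrm{O}(2l+1)$ be the representation given by the real Wigner matrices on rotations and by $\rho(-I)=pI$. A function $\phi$ is \emph{steerable} if $\phi((R,\sigma)\G)=\rho(R)\phi(\G)$, and \emph{scalar} if it is constant on orbits. Let $\F$ be the space of Borel steerable functions that are square-integrable for a measure $\mu$. No measure is specified in~\cite{cen2025}, so we allow any Borel measure that is finite on bounded sets. The \emph{output space} at $\G$ is $\F(\G)=\{\phi(\G):\phi\in\F\}$.

\textbf{Running time.}
We count exact arithmetic operations, square roots and comparisons, with $l$ and the feature dimensions fixed. Time bounds refer to graphs with distinct positions. The same assumption is made in~\cite{cen2025} (see the proof of its coloring theorem); without it, the problem contains ordinary graph isomorphism. Our expansion, existence and approximation results also allow coincident nodes.

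\subsection{Reformulating equivariant GNNs: the dynamic expansion}\label{sec:dynamic}

\begin{definition}[Canonical Form and Full-Rank Basis Set~\cite{cen2025}]
A vector-valued map $\Gamma$ is a \emph{canonical form} if $\Gamma(\G)=\Gamma(\G')\iff\G\cong\G'$. A matrix $U(\G)\in\R^{(2l+1)\times C}$ with steerable columns is \emph{full-rank} at $\G$ if $\Span U(\G)=\F(\G)$.
\end{definition}

\begin{theorem}[Dynamic Method]\label{thm:dynamic}
Let $U$ have steerable columns and let $\phi\in\F$. There is a scalar function $w$ with values in $\R^C$ such that $\phi(\G)=U(\G)w(\G)$ at every graph where $U$ is full-rank. For any canonical form $\Gamma$, the weight $w(\G)$ is a function of $\Gamma(\G)$.
\end{theorem}

This is part a). It remains to construct the two components.

\subsection{Reaching completeness: canonical form and full-rank basis set}\label{sec:reach}

\textbf{Canonical form.}
Order vectors lexicographically, so that the first differing entry decides, and define
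\begin{equation}\label{eq:gamma}
\Gamma(\G)=\max\{(R,\sigma)\G:\ R\in\mathrm{O}(3),\ \sigma\in\mathrm{S}_N\}.
\end{equation}

\begin{algorithm}[Largest Point of the Orbit]\label{alg}
Form a set of candidate matrices as follows.
\begin{itemize}
\item For each linearly independent pair $(x_i,x_j)$, let $(u,v)$ be its Gram--Schmidt orthonormalization, and take both matrices $[\,u,\ v,\ \pm u\times v\,]$.
\item If the positions span only a line, take $\pm Q$ for one orthogonal matrix $Q$ whose first column lies on that line. If they are all zero, take $I$.
\end{itemize}
For each candidate $R$, apply $R^\top$ to the positions and renumber the nodes in decreasing order of their new positions. Return the largest graph obtained.
\end{algorithm}

\begin{theorem}[General Canonical Form]\label{thm:general}
The maximum \eqref{eq:gamma} exists and is a canonical form on all geometric graphs. For distinct positions, Algorithm~\ref{alg} computes it in time $\mathcal{O}(N^4)$.
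\end{theorem}

When reference points are supplied, a single candidate is enough.

\begin{theorem}[Faster Canonical Form]\label{thm:faster}
Let $\zeta$ be an $\mathrm{E}(3)$-equivariant, permutation-invariant map that assigns four ordered points to a graph. On the graphs with distinct positions for which these points are non-coplanar, a canonical form can be computed from $\G$ and $\zeta(\G)$ in time $\mathcal{O}(N^2)$.
\end{theorem}

\textbf{Full-rank basis set.}
Consider the motions that carry the canonical form back to the input:
\[
\M(\G)=\{R\in\mathrm{O}(3):\ \G=(R,\sigma)\Gamma(\G)\text{ for some }\sigma\}.
\]
This is a left coset of the compact group $\M(\Gamma(\G))$ of symmetries of $\Gamma(\G)$. It therefore has a uniform probability measure, the translate of Haar measure. Define
\begin{equation}\label{eq:V}
V(\G)=\mathbb{E}_{R\in\M(\G)}\,\rho(R).
\end{equation}
This is a finite average unless $\G$ is collinear, and a single orthogonal matrix if $\G$ is asymmetric.

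\begin{theorem}[Existence of Full-Rank Basis Set]\label{thm:basis}
For every degree and parity, the $2l+1$ columns of $V$ are steerable, and $V$ is full-rank at every geometric graph. Every steerable $\phi$ satisfies $\phi(\G)=V(\G)\phi(\Gamma(\G))$. For distinct positions, $V(\G)$ can be computed in time $\mathcal{O}(N^4)$.
\end{theorem}

The coloring theorem of~\cite{cen2025} is now a consequence. On an asymmetric graph with distinct positions, exactly one $(R,\sigma)$ carries $\Gamma(\G)$ to $\G$. Color each node by its index in $\Gamma(\G)$, and each directed edge by the pair of indices.

\subsection{Implementation of Complete Models}\label{sec:impl}

Let $\psi:\R^D\to\R^{2l+1}$ be a multilayer perceptron (MLP) with one hidden layer and a fixed continuous, bounded, nonconstant activation. The model
\begin{equation}\label{eq:model}
\phi_\psi(\G)=V(\G)\,\psi(\Gamma(\G))
\end{equation}
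is steerable for every choice of $\psi$.

\begin{corollary}[Completeness]\label{cor:universal}
On any compact set $K$ of graphs, the models \eqref{eq:model} approximate every continuous steerable function uniformly, and every $\phi\in\F$ in $L^2(\mu|_K)$.
\end{corollary}

\textbf{Node- and edge-level targets.}
Mark the node, edge or subgraph of interest by indicator features. The target becomes a graph-level function of the marked graph, and the results above apply.

\textbf{Avoiding tensor products.}
The components of the spherical harmonic $Y^{(l)}$ are linearly independent functions. Hence there are unit vectors $b_1,\dots,b_{2l+1}$ for which the vectors $Y^{(l)}(b_c)$ form a basis. For $p=(-1)^l$,
\[
V(\G)\,Y^{(l)}(b_c)=\mathbb{E}_{R\in\M(\G)}\,Y^{(l)}(Rb_c),
\]
and for the other parity a factor $\det R$ appears inside the average. Pooling the spherical harmonics of the virtual nodes $Rb_c$ thus gives a full-rank basis set without CG products, even on symmetric graphs.

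\section{Examples and Comparison}

\textbf{Symmetric graphs.}
In both examples the graph is fully connected, its features are uniform, and $p=(-1)^l$.

\begin{example}[Square Pyramid]
The nodes $(\pm1,0,-1)$, $(0,\pm1,-1)$, $(0,0,4)$ are used in~\cite{cen2025} to illustrate the difficulty of the case $l>1$. The positions of $\Gamma(\G)$ are
\[
(4,0,0),\ (-1,1,0),\ (-1,0,1),\ (-1,0,-1),\ (-1,-1,0),
\]
and $\M(\G)$ has eight elements. For $l=1$, in Cartesian coordinates, their average is $[\,e_3,0,0\,]$. For general $l$, the matrix $V(\G)$ is the projector onto the vectors fixed by the eight symmetries, multiplied on the right by an orthogonal matrix. Its columns span the cosine harmonics whose order is divisible by four, a space of dimension $\lfloor l/4\rfloor+1$.
\end{example}

\begin{example}[Two Nodes]
For nodes $\pm u$ with $\|u\|=1$, we have $\M(\G)=\{R:Re_1=\pm u\}$. The average $V(\G)$ vanishes for odd $l$, and its columns span the line through $Y^{(l)}(u)$ for even $l$. Four-point positioning is unavailable here, as on every coplanar graph.
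\end{example}

\textbf{Comparison of proofs.}
Table~\ref{tab} compares our argument with the original one and with the closest alternative we know, which is to combine LexiCan with minimal frames. That combination is faster on point clouds, but its canonical form is defined in several stages whose invariance must be checked.

\begin{table}[h]
\centering\small
\caption{What each route has to establish.}\label{tab}
\begin{tabular}{p{0.13\linewidth}p{0.25\linewidth}p{0.25\linewidth}p{0.23\linewidth}}
\toprule
& Cen et al.~\cite{cen2025} & \cite{sanchez2026} combined with \cite{lin2024} & This paper\\
\midrule
Canonical form & Four-point positioning; injectivity of nested set encoders & Planar circular words; reflection rule; lifting to 3D & A compact set has a largest point\\[2pt]
Basis set & Coloring theorem; proof written out for $l=1$ & Frame average & Frame average\\[2pt]
Inputs & Non-coplanar graphs; asymmetric for the basis & Labeled point clouds & All geometric graphs\\[2pt]
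Time for $\Gamma$ & $\mathcal{O}(N^6)$ & $\mathcal{O}(N^2\log N)$, no edges & $\mathcal{O}(N^4)$; $\mathcal{O}(N^3)$ pruned\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The two components of a complete equivariant GNN are the value of one maximization and the average over its solutions. This proves the completeness theorem of Cen et al.\ in every degree, with explicit weights and the same argument for symmetric and asymmetric graphs.

\section{Limitations}

The maps $\Gamma$ and $V$ use exact comparisons and are discontinuous, as orbit representatives must be in general~\cite{dym2024}. The definitions in~\cite{cen2025} permit this and the approximation is still uniform, but we make no claim of numerical stability. We prove the existence and complexity statements of~\cite{cen2025} with different algorithms, and do not analyze its trained architectures. In particular, our basis set for symmetric graphs does not decide whether HEGNN itself can produce one.

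\begin{thebibliography}{99}\small
\bibitem{cen2025} J.~Cen, A.~Li, N.~Lin, T.~Xu, Y.~Rong, D.~Zhao, Z.~Wang, and W.~Huang. Universally invariant learning in equivariant GNNs. \emph{NeurIPS}, 2025. arXiv:2510.13169.
\bibitem{dym2021} N.~Dym and H.~Maron. On the universality of rotation equivariant point cloud networks. \emph{ICLR}, 2021.
\bibitem{satorras2021} V.~G. Satorras, E.~Hoogeboom, and M.~Welling. E(n) equivariant graph neural networks. \emph{ICML}, 2021.
\bibitem{cen2024} J.~Cen, A.~Li, N.~Lin, Y.~Ren, Z.~Wang, and W.~Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? \emph{NeurIPS}, 2024.
\bibitem{thomas2018} N.~Thomas, T.~Smidt, S.~Kearnes, L.~Yang, L.~Li, K.~Kohlhoff, and P.~Riley. Tensor field networks. arXiv:1802.08219, 2018.
\bibitem{villar2021} S.~Villar, D.~W. Hogg, K.~Storey-Fisher, W.~Yao, and B.~Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. \emph{NeurIPS}, 2021.
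\bibitem{domina2025} M.~Domina, F.~Bigi, P.~Pegolo, and M.~Ceriotti. Representing spherical tensors with scalar-based machine-learning models. arXiv:2505.05404, 2025.
\bibitem{maennel2024} H.~Maennel, O.~T. Unke, and K.-R. M\"uller. Complete and efficient covariants for 3D point configurations with application to learning molecular quantum properties. arXiv:2409.02730, 2024.
\bibitem{yarotsky2022} D.~Yarotsky. Universal approximations of invariant maps by neural networks. \emph{Constructive Approximation}, 55, 2022. arXiv:1804.10306.
\bibitem{liu2026} M.~L. Liu and J.~Kileel. Equivariant modeling with polynomial features via minimal homogeneous generators. arXiv:2611.24896, 2026.
\bibitem{dym2026} N.~Dym, T.~Amir, G.~C. Dang, and C.~Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
\bibitem{babai1983} L.~Babai and E.~M. Luks. Canonical labeling of graphs. \emph{STOC}, 1983.
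\bibitem{bedratyuk2026} L.~Bedratyuk. Discrete moving frames, semi-algebraic invariants and the graph canonization problem. arXiv:2601.17583, 2026.
\bibitem{alt1988} H.~Alt, K.~Mehlhorn, H.~Wagener, and E.~Welzl. Congruence, similarity, and symmetries of geometric objects. \emph{Discrete \& Computational Geometry}, 3, 1988.
\bibitem{pozdnyakov2023} S.~Pozdnyakov and M.~Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. \emph{NeurIPS}, 2023.
\bibitem{dym2024} N.~Dym, H.~Lawrence, and J.~W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024. arXiv:2402.16077.
\bibitem{puny2022} O.~Puny, M.~Atzmon, H.~Ben-Hamu, I.~Misra, A.~Grover, E.~J. Smith, and Y.~Lipman. Frame averaging for invariant and equivariant network design. \emph{ICLR}, 2022.
\bibitem{kaba2023} S.-O. Kaba, A.~K. Mondal, Y.~Zhang, Y.~Bengio, and S.~Ravanbakhsh. Equivariance with learned canonicalization functions. \emph{ICML}, 2023.
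\bibitem{lin2024} Y.~Lin, J.~Helwig, S.~Gui, and S.~Ji. Equivariance via minimal frame averaging for more symmetries and efficiency. \emph{ICML}, 2024. arXiv:2406.07598.
\bibitem{sanchez2026} D.~Sanchez, D.~Mihajlovic, F.~Valeau, L.~Beni\'c, R.~Raj, S.~Sarangi, and S.~Hordan. LexiCan: Lexicographic canonicalization of point clouds for machine learning applications. arXiv:2610.15171, 2026.
\bibitem{hornik1991} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4(2):251--257, 1991.
\bibitem{kim2016} H.~Kim and G.~Rote. Congruence testing of point sets in 4 dimensions. Preprint, 2016.
\end{thebibliography}

\appendix

\section{Theoretical Analysis and Proofs}\label{app:proofs}

\subsection{The dynamic method}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Let $w(\G)$ be the shortest vector $w$ that minimizes $\|U(\G)w-\phi(\G)\|$. Replacing $\G$ by $(R,\sigma)\G$ multiplies the residual by the orthogonal matrix $\rho(R)$, which leaves the problem unchanged. Hence $w$ is constant on orbits, and so is a function of any canonical form. Where $U$ is full-rank, $\phi(\G)\in\Span U(\G)$ and the minimum is zero.
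\end{proof}

\subsection{Construction of the canonical form}\label{app:canonical}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The orbit of $\G$ is compact. Keep its points with the largest first entry, then those among them with the largest second entry, and so on. After $D$ steps exactly one point remains, namely $\Gamma(\G)$. It depends only on the orbit and lies in the orbit, so $\Gamma$ is a canonical form.

Let $y_1,\dots,y_N$ be the positions of $\Gamma(\G)$. Maximality gives three facts.
\begin{enumerate}
\item[(i)] $y_1\ge\dots\ge y_N$. Otherwise, swapping two consecutive nodes gives a larger vector.
\item[(ii)] $y_1=(r,0,0)$ with $r=\max_i\|x_i\|$, because $r$ is the largest attainable first entry.
\item[(iii)] The first $y_k$ off the first axis, if there is one, equals $(s,t,0)$ with $t>0$. Otherwise, a rotation about that axis increases the second entry of $y_k$ and fixes all earlier entries.
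\end{enumerate}
Take any $R\in\M(\G)$, so that the positions of $\G$ are $Ry_1,\dots,Ry_N$ in some order. If $y_k$ exists, Gram--Schmidt turns $(Ry_1,Ry_k)$ into $(Re_1,Re_2)$, so $R$ is a candidate. If the positions span a line, one of $\pm Q$ has first column $Re_1$, and its transpose agrees with $R^\top$ on that line. If they are all zero, $I$ agrees with $R^\top$ on them.

In each case some candidate produces a renumbering of $\Gamma(\G)$. By (i) and distinctness, sorting then produces $\Gamma(\G)$ itself. Every other output lies in the orbit and cannot be larger. There are at most $2N^2$ candidates, and each takes $\mathcal{O}(N^2)$ operations to sort, renumber and compare.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faster}]
Write $\zeta(\G)=(z_0,z_1,z_2,z_3)$. Gram--Schmidt on $z_1-z_0$, $z_2-z_0$, $z_3-z_0$ gives a matrix $Q(\G)\in\mathrm{O}(3)$ with $Q((R,\sigma)\G)=RQ(\G)$. Apply $Q(\G)^\top$ and sort the nodes, in time $\mathcal{O}(N^2)$. The first step cancels $R$ and the second cancels $\sigma$. The result depends only on the orbit and lies in it, so it is a canonical form.
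\end{proof}

\subsection{Construction of the full-rank basis set}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
\emph{Identity.} Since $\Gamma$ is constant on orbits, $\M((T,\tau)\G)=T\,\M(\G)$. Thus $V((T,\tau)\G)=\rho(T)V(\G)$. If $\phi$ is steerable, then $\phi(\G)=\rho(R)\phi(\Gamma(\G))$ for every $R\in\M(\G)$, and averaging gives \eqref{eq:key}.

\emph{Computation.} Let $W$ be the set of candidates that produce $\Gamma(\G)$. For a non-collinear graph, Appendix~\ref{app:canonical} shows that $\M(\G)=W$. Otherwise it shows that $\M(\G)$ is the disjoint union of the cosets $RL$ with $R\in W$. Here $L$ is the stabilizer of $e_1$ in $\mathrm{O}(3)$, or all of $\mathrm{O}(3)$ when every position is zero. So $V(\G)$ is the mean of $\rho$ over $W$, multiplied on the right in these two cases by the constant matrix $\mathbb{E}_{T\in L}\,\rho(T)$. This gives the time bound. If nodes coincide, the same procedure works with all $N!$ orders tried in place of sorting. Thus $V$ is always given by finitely many arithmetic operations, square roots and comparisons, and is Borel.

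\emph{Full rank.} By \eqref{eq:key}, $\F(\G)\subseteq\Span V(\G)$. Conversely, fix $c\in\R^{2l+1}$, and let $f(\G')=V(\G')c$ when $\|\G'\|\le\|\G\|+1$ and $f(\G')=0$ otherwise. This function is steerable, Borel and bounded, with bounded support. Hence $f\in\F$, and $V(\G)c=f(\G)\in\F(\G)$.
\end{proof}

\subsection{Completeness of the model}

We use the ordinary universal approximation theorem~\cite[Theorems~1 and~2]{hornik1991}. It states that MLPs with one hidden layer and a continuous, bounded, nonconstant activation are dense in $C(B)$ for every compact $B\subset\R^D$, and in $L^2(\nu)$ for every finite Borel measure $\nu$ on $\R^D$.

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
An average of orthogonal matrices has operator norm at most one, so \eqref{eq:key} gives
\[
\|\phi_\psi(\G)-\phi(\G)\|\le\|(\psi-\phi)(\Gamma(\G))\|.
\]
The set $\Gamma(K)$ is bounded. For continuous $\phi$, choose $\psi$ uniformly close to $\phi$ on its closure. For $\phi\in\F$, let $\nu$ be the image of $\mu|_K$ under $\Gamma$, which is Borel for the same reason as $V$. Since $\|\phi(\Gamma(\G))\|=\|\phi(\G)\|$, we have $\phi\in L^2(\nu)$. Choose $\psi$ close to $\phi$ in $L^2(\nu)$.
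\end{proof}

\section{Two Refinements}

Neither result in this appendix is needed for the proofs above.

\subsection{Pruning the search}

The following packing argument is of the kind used for closest-pair graphs in congruence testing~\cite{kim2016}.

\begin{proposition}[Cubic Time]
For distinct positions, $\Gamma(\G)$ and $V(\G)$ can be computed in time $\mathcal{O}(N^3)$.
\end{proposition}

\begin{proof}
Collinear graphs have at most two candidates. Otherwise, by (i)--(iii), every element of $\M(\G)$ comes from a pair $(i,j)$ such that $\|x_i\|=r$ and $x_j$ maximizes $\langle x_i,\cdot\rangle$ among the positions off the line $\R x_i$. These pairs can be listed in time $\mathcal{O}(N^2)$.

Let $(i,j)$ and $(i',j)$ be two of them, with $i\ne i'$. Then $\langle x_i,x_{i'}\rangle\le\langle x_i,x_j\rangle$, by maximality if $x_{i'}\ne-x_i$ and by Cauchy--Schwarz otherwise. Since $\|x_j\|\le r=\|x_{i'}\|$, it follows that $\|x_i-x_j\|\le\|x_i-x_{i'}\|$. The same holds with $i$ and $i'$ exchanged, so the angle between $x_i-x_j$ and $x_{i'}-x_j$ is at least $60^\circ$.

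For fixed $j$, the open balls of radius $1/2$ around the corresponding unit directions are therefore disjoint and lie in a ball of radius $3/2$. By volume, there are at most $27$ of them. This leaves at most $54N$ candidates, each costing $\mathcal{O}(N^2)$.
\end{proof}

\subsection{Approximation with other components}

The exact weights in Theorem~\ref{thm:dynamic} may be discontinuous even when $U$ and $\phi$ are continuous. Uniform approximation still holds for any continuous pair of components. For polynomial components, see~\cite[Proposition~1.1]{liu2026}.

\begin{proposition}[Continuous Components]
Let $\Gamma'$ be a continuous canonical form, and let $U$ be continuous and full-rank at every point of a compact set $K$. Every continuous steerable $\phi$ is a uniform limit on $K$ of models $U(\G)\psi(\Gamma'(\G))$, where $\psi$ is an MLP.
\end{proposition}

\begin{proof}
For $\delta>0$, the function $w_\delta=U^\top(UU^\top+\delta I)^{-1}\phi$ is continuous and scalar, and
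\[
\phi-Uw_\delta=\delta\,(UU^\top+\delta I)^{-1}\phi .
\]
Cutting $\phi$ off outside a large ball shows that $\phi(\G)\in\F(\G)=\Span U(\G)$ on $K$. Thus $\phi(\G)$ has no component in the kernel of $UU^\top$, and its component for each eigenvalue $\lambda>0$ is multiplied by $\delta/(\lambda+\delta)$. The norm of the error therefore decreases to zero as $\delta\downarrow0$, uniformly on $K$ by Dini's theorem.

Since $K$ is compact, $\Gamma':K\to\Gamma'(K)$ is a quotient map. Hence $w_\delta=f\circ\Gamma'$ on $K$ for a continuous $f$. Approximating $f$ by an MLP finishes the proof, because $U$ is bounded on $K$.
\end{proof}

\end{document}
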